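# Equidistribution below the First Saddle Level for the Eigenvectors of Linear Finite Element Pencils from Elliptic Control on the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvectors of the preconditioned saddle-point matrices that Durastante and Furci obtain from distributed elliptic control on the unit square, with Dirichlet conditions and linear elements on the uniform triangulation. For the Poisson constraint they are determined by the two-level Toeplitz pencil of the stiffness and scaled mass matrices. Although the continuous problem separates, we prove that this pencil is quantum ergodic below the first saddle value of its symbol, a range that asymptotically contains about 60.4% of its spectrum. All but a vanishing proportion of the eigenvectors in this range spread uniformly over the square and, in frequency, over an entire level curve of the symbol. In particular, they are asymptotically orthogonal to all separable vectors. The same holds for advection–diffusion–reaction constraints with constant coefficients and nonnegative reaction. The main step is the ergodicity of a billiard in the square with a non-specular reflection law. The rest of the spectrum is not treated.

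## 1. Introduction

Preconditioners for saddle-point systems are usually assessed through their eigenvalues [3]. Consider the distributed control problem

$$
\min_{y,u}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2,\qquad -\nabla^2y=u+z\ \text{ in }\Omega=[0,1]^2,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

discretized by linear elements on the uniform triangulation with $n\times n$ interior nodes. Durastante and Furci [6] derived the eigenvalue distribution of the resulting matrices from the theory of Generalized Locally Toeplitz (GLT) sequences [8]. The eigenproblem for their preconditioned matrix reduces to

$$
Ku=\mu Mu, \tag{1.2}
$$

where $K$ and $M$ are the two-level Toeplitz matrices generated by

$$
\kappa(\theta)=4-2\cos\theta_1-2\cos\theta_2,\qquad m(\theta)=\frac12+\frac{\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)}6 .
$$

They close by proposing deflation, in combination with symbol-based eigensolvers such as [1]. This raises a question that an eigenvalue distribution does not answer: *what do the eigenvectors of (1.2) look like?*

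One would expect products of sines. These diagonalize the continuous problem, the five-point scheme, the bilinear elements, and (1.2) itself once the mass is lumped. In one level, the eigenvectors of banded Hermitian Toeplitz matrices with a simple-loop symbol are also close to sines [4]. For general symbols, what is known is concentration in frequency near a level set [17]. In two levels that set is a curve, and the distribution along it is left undetermined.

We show that the expectation is wrong. Let $\nu_\mu$ be the probability measure on the curve $\{\kappa=\mu m\}$ proportional to arc length divided by $|\nabla(\kappa-\mu m)|$. For every $M$-orthonormal eigenbasis $\{u_j\}$, and every norm-bounded GLT sequence $\{A_n\}$ with continuous symbol $a$, we prove

$$
\lim_{n\to\infty}\frac1{n^2}\sum_{0<\mu_j<12}\left|\frac{u_j^*A_nu_j}{u_j^*u_j}-\int_\Omega\!\int a(x,\theta)\,d\nu_{\mu_j}(\theta)\,dx\right|=0 . \tag{1.3}
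$$

The number $12$ is the first saddle value of $\kappa/m$, and the level curves below it are strictly convex. The cause of (1.3) is the term $\cos(\theta_1+\theta_2)$. It makes the sides of the square reflect discrete waves obliquely, and successive reflections move the frequency around the level curve.

Statements like (1.3) are known as quantum ergodicity, and they hold for the Laplacian when the geodesic or billiard flow is ergodic [9, 16, 19]. On lattices, McKenzie and Sabri [14] proved equidistribution in position under periodic boundary conditions, the triangular lattice included. They also showed that banded observables have in general no basis-independent limit there. Cao and Xiang [5] treated Dirichlet truncations of nearest-neighbour operators on $\mathbb Z^d$. Formula (1.3) determines position and frequency jointly, for every eigenbasis. We know of no earlier result of this kind for a two-level Toeplitz matrix or pencil.

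The dynamical system behind (1.3) is a Minkowski billiard [12] in the square. For specular reflection, ergodicity holds for a dense $G_\delta$ set of polygons [13], and it has recently been proved for all triangles with an irrational angle [15]. Our plan is to apply an energy identity in the angular variable to smoothings of an invariant function that are cut off along long trajectories. This plan follows our recollection of [15], and we claim no priority for it. The classical identities of this type [11] need the velocity to be $(\cos w,\sin w)$, whereas no affine change of variables makes our reflections specular. We replace them by an inequality that requires only nonvanishing curvature of the level curve, and by a smoothing that satisfies the reflection law only approximately. No result of [15] is used.

Section 2 recalls the matrices. Section 3 derives the billiard from the symbol, and deduces (1.3) and its consequences from ergodicity. Section 4 proves ergodicity, and Section 5 lists what remains open.

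## 2. From the preconditioned saddle-point matrix to the pencil $(K,M)$

Let $h=1/(n+1)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For continuous $g$ on $\mathbb T^2$ and $\varphi$ on $\Omega$, put

$$
T_n(g)=[\hat g_{\mathbf i-\mathbf j}],\qquad D_n(\varphi)=\operatorname{diag}(\varphi(h\mathbf i)),\qquad \mathbf i,\mathbf j\in\{1,\dots,n\}^2 .
$$

Thus $K=T_n(\kappa)$ and $M=T_n(m)$. Since $m=\frac14+\frac1{12}|1+e^{\mathrm i\theta_1}+e^{-\mathrm i\theta_2}|^2$, we have $\frac14I\le M\le I$. The scaled optimality matrix and the preconditioner of [6], of order $N=3n^2$, are

$$
\mathcal A_N=\begin{bmatrix}h^4M&O&Z^T\\O&\alpha M&-M\\Z&-M&O\end{bmatrix},\qquad
\mathcal P_N=\begin{bmatrix}O&\alpha Z^T&O\\O&\alpha M&-M\\Z&-M&O\end{bmatrix},
$$

with $Z=K$ for (1.1). If

$$
Z^TM^{-1}Zu=\mu^2Mu,\qquad \mu>0, \tag{2.1}
$$

then $(u,\,M^{-1}Zu,\,\alpha M^{-1}Zu)$ is an eigenvector of $\mathcal P_N^{-1}\mathcal A_N$ with eigenvalue $1+h^4/(\alpha\mu^2)$. The other $2n^2$ eigenvalues equal one [6]. For $Z=K$, equation (2.1) is equivalent to (1.2), and the eigenvector is $(u,\mu u,\alpha\mu u)$. The range $\mu<12$ therefore corresponds to the largest eigenvalues of the preconditioned matrix.

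To include lower order terms later, we allow approximate eigenvectors.

**Definition 1.** For each $n$, let $u_1,\dots,u_{n^2}$ be an $M$-orthonormal basis and let $\mu_1,\dots,\mu_{n^2}$ be real numbers. The family is *admissible* if

$$
\frac1{n^2}\sum_j\|Ku_j-\mu_jMu_j\|=o(h).
$$

Every choice of $M$-orthonormal eigenbases of (1.2) is admissible. In all cases $1\le u_j^*u_j\le4$.

## 3. Eigenvector analysis of the pencil

We address three questions.

- *Q1.* Does an eigenvector select a point of the level curve, or a region of the square?
- *Q2.* Can it be approximated by separable vectors?
- *Q3.* Are the answers stable under errors in the eigenvectors, and under lower order terms in the constraint?

### 3.1. Background and notation

We write $A_n\sim a$ if $\{A_n\}$ is a two-level GLT sequence with symbol $a(x,\theta)$ *and* $\sup_n\|A_n\|<\infty$. We use the following properties from [8]. Integrals are over $\Omega\times\mathbb T^2$, and $\|A\|_1$ is the trace norm.

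- **GLT1.** If $A_n\sim a$, then $n^{-2}\|A_n\|_1\to(2\pi)^{-2}\int|a|$ and $n^{-2}\|A_n\|_F^2\to(2\pi)^{-2}\int|a|^2$.
- **GLT2.** The relation $\sim$ respects linear combinations, products and adjoints.
- **GLT3.** For continuous $g$ and $\varphi$, $T_n(g)\sim g$ and $D_n(\varphi)\sim\varphi$. If $\|A_n\|\to0$, then $A_n\sim0$.
- **GLT4.** If $A_n\sim a$ is Hermitian and $\chi$ is continuous, then $\chi(A_n)\sim\chi(a)$ and $n^{-2}\operatorname{tr}\chi(A_n)\to(2\pi)^{-2}\int\chi(a)$.

Set $\lambda=\kappa/m$, $H=M^{-1}K$ and $\hat K=M^{-1/2}KM^{-1/2}$. Then $\hat K\sim\lambda$ and $\chi(H)=M^{-1/2}\chi(\hat K)M^{1/2}\sim\chi(\lambda)$.

For an admissible family and $\chi\in C_c(\mathbb R)$,

$$
\frac1{n^2}\sum_j\|\chi(H)u_j-\chi(\mu_j)u_j\|\to0 . \tag{3.1}
$$

For Lipschitz $\chi$ this follows from the spectral theorem in the $M$ inner product, and in general by uniform approximation. Since $\operatorname{tr}\chi(H)=\sum_ju_j^*M\chi(H)u_j$, the numbers $\mu_j$ are distributed as $\lambda$. The level sets of $\lambda$ have measure zero, so the limiting proportion of the $\mu_j$ in a short interval is small.

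### 3.2. The level curves and their billiard

Write $y\wedge z=y_1z_2-y_2z_1$ and $\Sigma_i=\{x\in\Omega:x_i\in\{0,1\}\}$ for $i=1,2$. We consider a particle with state $(x,w)\in\Omega\times\mathbb T$. It moves with velocity $v(w)$, and on reaching $\Sigma_i$ it replaces $w$ by $\iota_iw$. The relevant hypotheses are as follows.

- **(B1)** The map $v:\mathbb T\to\mathbb R^2$ is smooth, and $v\wedge v'$ never vanishes.
- **(B2)** We have $\iota_iw=w_i-w$ and $v(\iota_iw)=R_i(w)v(w)$. Here $R_i(w)=R_i(\iota_iw)$ is a smooth family of linear maps that fix the line $\{y_i=0\}$ pointwise and reverse the sign of the coordinate $y_i$.
- **(B3)** The number $(w_1-w_2)/\pi$ is irrational.

Under (B1) and (B2), $R_i^2=I$, $\det R_i=-1$, $v_i\circ\iota_i=-v_i$, and $v_i$ has finitely many zeros.

**Definition 2.** A function $F\in L^\infty(\Omega\times\mathbb T)$ is *invariant* if it has a representative such that $F(\cdot,w)$ is constant on the chords of $\Omega$ parallel to $v(w)$ for almost every $w$, and $F(x,w)=F(x,\iota_iw)$ almost everywhere on $\Sigma_i\times\mathbb T$ for $i=1,2$.

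**Theorem 1.** *Under (B1)–(B3), every invariant function is constant almost everywhere.*

The proof is given in Section 4. To apply the theorem, put $p_\mu=\kappa-\mu m$ and $\Gamma_\mu=\{\theta\in\mathbb T^2:p_\mu(\theta)=0\}$.

**Lemma 1.** *Let $0<\mu<12$. Then $\Gamma_\mu$ is a single regular closed curve. It has a parametrization $\theta(w)$, $w\in\mathbb T$, analytic in $(w,\mu)$, in which $\nu_\mu=dw/2\pi$ and the following hold.*

1. *The velocity $v(w)=\nabla p_\mu(\theta(w))$ satisfies (B1) and (B2), for suitable $\iota_1,\iota_2$.*
2. *We have $\theta_{3-i}(w')=\theta_{3-i}(w)$ in $\mathbb T$ if and only if $w'\in\{w,\iota_iw\}$.*
3. *Condition (B3) holds for all but countably many $\mu$.*

*Proof.* Put $\tau=\mu/(12+\mu)\in(0,\frac12)$, $\xi=(\theta_1+\theta_2)/2$ and $\eta=(\theta_1-\theta_2)/2$. The rectangle $|\xi|\le\pi/2$, $|\eta|\le\pi$ is a fundamental domain. We have $p_\mu\ne0$ where $\cos\xi=0$, and elsewhere

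$$
p_\mu=\frac{12+\mu}3\,\cos\xi\,\big(g(\xi)-\cos\eta\big),\qquad g(\xi)=\frac{1-2\tau}{\cos\xi}-\tau\cos\xi . \tag{3.2}
$$

The function $g$ is even, satisfies $g''\ge\tau\cos\xi>0$, and increases on $[0,\pi/2)$ from $1-3\tau\in(-\frac12,1)$ to infinity. Hence $\Gamma_\mu$ is the oval $\eta=\pm\arccos g(\xi)$, and $\nabla p_\mu\neq0$ on it.

Up to a nonvanishing factor, its curvature is $g''(1-g^2)+g\,g'^2$. This is positive where $g\ge0$. Where $g<0$ we have $1-2\tau<\tau\cos^2\xi$, so

$$
|g'|\le2\tau|\sin\xi|,\qquad |g|\le\tau\cos\xi\le g'' .
$$

The expression is then at least $|g|(1-g^2-g'^2)\ge|g|(1-4\tau^2)>0$.

Parametrize $\Gamma_\mu$ by the flow of $(-\partial_2p_\mu,\partial_1p_\mu)$, starting at the point with $\eta=0$, $\xi>0$, and rescale the period to $2\pi$. Then $\nu_\mu=dw/2\pi$, and the dependence on $(w,\mu)$ is analytic. Nonvanishing curvature gives (B1).

Let $\psi(s)=\arg(1+\tau e^{\mathrm is})$. For fixed $\theta_2$, the function $p_\mu$ is a nonconstant affine function of $\cos(\theta_1+\psi(\theta_2))$. It thus has at most two zeros in $\theta_1$, and they are exchanged by the first of the involutions

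$$
\iota_1\theta=(-\theta_1-2\psi(\theta_2),\ \theta_2),\qquad \iota_2\theta=(\theta_1,\ -\theta_2-2\psi(\theta_1)).
$$

The second plays the symmetric role, and this proves item 2. These are the involutions familiar from random walks in the quarter plane [7].

Each $\iota_i$ preserves $p_\mu$ and has Jacobian $-1$. It therefore reverses the flow, and acts on $\Gamma_\mu$ as $w\mapsto w_i-w$. Differentiating $p_\mu\circ\iota_1=p_\mu$ gives (B2) with

$$
R_1(w)y=(-y_1,\ y_2-2\psi'(\theta_2(w))\,y_1),
$$

and symmetrically for $R_2$.

Finally, $\iota_1\iota_2$ is the rotation by $\omega(\mu)=w_1-w_2$, which is analytic in $\mu$ by the implicit function theorem. The involution $\theta\mapsto-\theta$ commutes with the flow and has no fixed point on $\Gamma_\mu$, so it is the rotation by $\pi$. If $\omega(\mu)=\pi$, comparison of second components gives $\psi(\theta_1)=0$ on all of $\Gamma_\mu$, which is false.

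On the other hand, as $\mu\to0$,

$$
\mu^{-1}p_\mu(\sqrt\mu\,y)\to|y|^2-1,\qquad \mu^{-1/2}\,\iota_1\iota_2(\sqrt\mu\,y)\to-y,
$$

locally uniformly with all derivatives. Hence $\omega(\mu)\to\pi$. So $\omega$ is not constant, and item 3 follows. ∎

Taking $\tau=\frac12$ in (3.2), we find that the proportion of indices with $0<\mu_j<12$ tends to

$$
\frac{|\{\lambda<12\}|}{4\pi^2}=\frac12+\frac2{\pi^2}\int_0^{\pi/2}\arcsin\Big(\frac{\cos\xi}2\Big)\,d\xi=0.6044\ldots
$$

### 3.3. Distribution of the eigenvectors

For $a\in C(\Omega\times\mathbb T^2)$, put $\langle a\rangle_\mu=\int_\Omega\int a\,d\nu_\mu\,dx$. By Lemma 1, this is a continuous function of $\mu\in(0,12)$.

**Theorem 2.** *Let $\{(u_j,\mu_j)\}$ be admissible, and let $A_n\sim a$ with $a\in C(\Omega\times\mathbb T^2)$. Then*

$$
\lim_{n\to\infty}\frac1{n^2}\sum_{0<\mu_j<12}\left|\frac{u_j^*A_nu_j}{u_j^*u_j}-\langle a\rangle_{\mu_j}\right|=0 .
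$$

*Proof.* We take a weak limit of weighted averages of the vector states, in the spirit of [18], and show that it yields invariant functions.

*Step 1: the weak limit.* For $0<\mu_j<12$, let $\Delta_j=u_j^*A_nu_j-\langle a\rangle_{\mu_j}u_j^*u_j$, and choose $|d_j|=1$ with $d_j\Delta_j=|\Delta_j|$. Set $d_j=0$ for the other indices. The matrix $G_n=\sum_jd_ju_ju_j^*$ has norm at most $\|M^{-1}\|\le4$. By **GLT1**,

$$
\limsup_n\,n^{-2}|\operatorname{tr}(B_nG_n)|\le C\|b\|_{L^1}\qquad\text{whenever }B_n\sim b. \tag{3.3}
$$

Write $e_k(\theta)=e^{\mathrm ik\cdot\theta}$. From any subsequence we can extract one along which $n^{-2}\operatorname{tr}(B_nG_n)$ converges for all $B_n=D_n(\varphi)T_n(e_k)$ with $\varphi$ a monomial. The symbols $\varphi e_k$ span a dense subspace of $L^1$. By (3.3), there is $f\in L^\infty(\Omega\times\mathbb T^2)$ such that $n^{-2}\operatorname{tr}(B_nG_n)\to\int bf$ for every $B_n\sim b$.

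Applying this to $B_n\chi(H)$ and using (3.1), we get

$$
\frac1{n^2}\sum_jd_j\chi(\mu_j)\,u_j^*B_nu_j\to\int b\,\chi(\lambda)f\,dx\,d\theta,\qquad\chi\in C_c((0,12)). \tag{3.4}
$$

*Step 2: commutators.* Call $(\varphi,k)\in C^\infty(\Omega)\times\mathbb Z^2$ a *test pair* if $\varphi$ vanishes near $\Sigma_i$ whenever $k_i\ne0$. Let $B_n=D_n(\varphi)T_n(e_k)$ for such a pair, and let $g\in\{\kappa,m\}$.

For fixed $l\in\mathbb Z^2$, the products $T_n(e_l)T_n(e_k)$ and $T_n(e_k)T_n(e_l)$ are Kronecker products of one-level factors. Their $i$th factors agree if $k_i=0$. Otherwise they differ only in boundedly many first and last rows. Hence $D_n(\varphi)[T_n(g),T_n(e_k)]=0$ for large $n$.

The entries of $[T_n(g),D_n(\varphi)]$ are $\hat g_{\mathbf i-\mathbf j}(\varphi(h\mathbf j)-\varphi(h\mathbf i))$. Taylor's formula therefore gives

$$
h^{-1}[T_n(g),B_n]=\mathrm i\sum_{i=1}^2D_n(\partial_i\varphi)T_n(\partial_ig)T_n(e_k)+O(h)\ \sim\ \mathrm i\,(\nabla\varphi\cdot\nabla g)\,e_k .
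$$

Since $K-\mu_jM$ is Hermitian,

$$
\big|u_j^*\big([K,B_n]-\mu_j[M,B_n]\big)u_j\big|\le C\|Ku_j-\mu_jMu_j\|.
$$

Average the quantity inside the modulus with weights $h^{-1}d_j\chi(\mu_j)$. By admissibility the average tends to zero. Using (3.4) with $\chi(\mu)$ and with $\mu\chi(\mu)$, we obtain

$$
\int f\,\chi(\lambda)\,\nabla\varphi\cdot(\nabla\kappa-\lambda\nabla m)\,e_k\,dx\,d\theta=0. \tag{3.5}
$$

*Step 3: invariance.* On $\Gamma_\mu$ we have $\nabla\lambda=\nabla p_\mu/m$. The coarea formula thus reads $d\theta=\ell(\mu)\,m\,d\nu_\mu\,d\mu$, with $\ell$ positive and continuous. Put $F_\mu(x,w)=(mf)(x,\theta(w))$. By (3.5) and separability in $C^1(\Omega)$, for almost every $\mu\in(0,12)$ and all test pairs,

$$
\int_\Omega\int_{\mathbb T}F_\mu(x,w)\,v(w)\cdot\nabla\varphi(x)\,e_k(\theta(w))\,dw\,dx=0 .
$$

First take $\varphi$ supported in the interior and $k$ arbitrary. This gives $v(w)\cdot\nabla_xF_\mu=0$ for almost every $w$, so we may take $F_\mu$ constant on chords.

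Next take $k=(0,k_2)$ and $\varphi$ vanishing near $\Sigma_2$. Integration along the chords leaves only a term on $\Sigma_1$. Hence, for almost every $x\in\Sigma_1$,

$$
\int_{\mathbb T}F_\mu(x,w)\,v_1(w)\,e^{\mathrm ik_2\theta_2(w)}\,dw=0\qquad\text{for all }k_2\in\mathbb Z .
$$

By item 2 of Lemma 1 and the Stone–Weierstrass theorem, these exponentials span a dense subspace of the continuous $\iota_1$-even functions. Thus $F_\mu(x,\cdot)v_1$ is $\iota_1$-odd. As $v_1$ is odd and nonzero almost everywhere, $F_\mu(x,\cdot)$ is even. The same argument applies on $\Sigma_2$, so $F_\mu$ is invariant.

*Step 4: conclusion.* By Lemma 1 and Theorem 1, $F_\mu$ equals a constant $c(\mu)$ for almost every $\mu\in(0,12)$. Apply (3.4) to $A_n$ with the function $\chi$, and to $I$ with the function $\chi(\mu)\langle a\rangle_\mu$. This yields

$$
\frac1{n^2}\sum_{0<\mu_j<12}\chi(\mu_j)|\Delta_j|\to\int\chi(\mu)\ell(\mu)c(\mu)\int_\Omega\!\int\big(a-\langle a\rangle_\mu\big)\,d\nu_\mu\,dx\,d\mu=0 .
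$$

Take $\chi\ge0$ equal to one on $[\delta,12-\delta]$. The $\Delta_j$ are uniformly bounded, and the limiting proportion of omitted indices tends to zero with $\delta$. Since $u_j^*u_j\ge1$ and the initial subsequence was arbitrary, the theorem follows. ∎

This answers *Q1*. The choice $A_n=D_n(\varphi)$ shows that the mass of a typical eigenvector with $\mu_j<12$ is uniform on $\Omega$. For the frequencies, put $\hat u(\theta)=\sum_{\mathbf j}u_{\mathbf j}e^{\mathrm i\mathbf j\cdot\theta}$, so that $u^*T_n(g)u=(2\pi)^{-2}\int g|\hat u|^2$. The choice $A_n=T_n(g)$ then shows that the normalized measure $|\hat u_j|^2d\theta$ is weakly close to $\nu_{\mu_j}$. A product of sines would instead give four point masses.

For *Q2*, define

$$
\operatorname{sep}(u)=\max_{\|y\|=\|z\|=1}\frac{|(y\otimes z)^*u|}{\|u\|},\qquad y,z\in\mathbb C^n .
$$

This is the ratio of the spectral norm to the Frobenius norm of $u$, viewed as an $n\times n$ array.

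**Proposition 1.** *For every admissible family, $\displaystyle\lim_{n\to\infty}n^{-2}\sum_{0<\mu_j<12}\operatorname{sep}(u_j)=0$.*

*Proof.* Otherwise there are $c>0$ and a compact interval $I\subset(0,12)$ such that, along a subsequence, at least $cn^2$ indices satisfy $\mu_j\in I$ and $\operatorname{sep}(u_j)\ge c$. Apply Theorem 2 to the countably many sequences $T_n(e_k)$. After passing to a further subsequence, we can select one such index for each $n$ so that $\mu_j\to\mu\in I$ and the normalized measures $|\hat u_j|^2d\theta$ converge weakly to $\nu_\mu$.

Let $y,z$ attain $\operatorname{sep}(u_j)$. We may assume that $|\hat y|^2d\theta_1/2\pi$ and $|\hat z|^2d\theta_2/2\pi$ converge weakly to probability measures $\pi_1$ and $\pi_2$.

The curve $\Gamma_\mu$ meets each coordinate circle in at most two points. By Fubini's theorem, the restriction of $\pi_1\otimes\pi_2$ to $\Gamma_\mu$ is carried by the countable set of pairs of atoms. Since $\nu_\mu$ has no atoms, it is singular with respect to $\pi_1\otimes\pi_2$. For any $\varepsilon>0$ there is thus a continuous $0\le g\le1$ with

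$$
\int g\,d(\pi_1\otimes\pi_2)<\varepsilon^2,\qquad\int(1-g)\,d\nu_\mu<\varepsilon^2 .
$$

Write $(y\otimes z)^*u_j$ by Parseval's identity, insert $1=g+(1-g)$, and apply the Cauchy–Schwarz inequality to each term. We obtain $\limsup\operatorname{sep}(u_j)\le2\varepsilon$, a contradiction. ∎

Consequently, for each fixed $r$, the best approximation by a sum of $r$ separable vectors has relative error tending to one for all but $o(n^2)$ of these eigenvectors. This does not conflict with the convergence of the finite element method, which concerns eigenvectors with $\mu_j\to0$.

**Remark 1.** The accuracy $o(h)$ in Definition 1 cannot be relaxed to $O(h)$. Choose a smooth real $\varphi$ with $|\varphi|\le1$, $\int\varphi=0$ and $\int\varphi^2>0.9$, and let $D=D_n(\varphi)$. Expanding $M^{-1/2}$ in powers of $I-M$ shows that $\|[\hat K,D]\|=O(h)$.

Divide $\mathbb R$ into intervals of length $Lh$ with a uniformly random offset. Let $D'$ be the block diagonal part of $D$ with respect to the corresponding spectral subspaces of $\hat K$. Two eigenvalues are separated with probability at most $|\mu_i-\mu_j|/(Lh)$. Hence the mean of $\|D-D'\|_F^2$ is at most $\|D\|_F\|[\hat K,D]\|_F/(Lh)\le Cn^2/L$. For a large fixed $L$, large $n$ and a suitable offset, we get $\|D'\|_F^2\ge0.8n^2$.

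Diagonalize each block of $D'$ and multiply the resulting vectors by $M^{-1/2}$. Label them with the eigenvalues of $\hat K$ in that block. This gives an $M$-orthonormal basis with residuals at most $Lh$. For $A_n=M^{1/2}DM^{1/2}$ we have $\langle a\rangle_\mu=0$, $|u_j^*A_nu_j|\le1$ and $\sum_j|u_j^*A_nu_j|^2\ge0.8n^2$. Fewer than $0.4n^2$ indices have $\mu_j\ge12$, so the conclusion of Theorem 2 fails.

### 3.4. Advection and reaction in the constraint

Consider the operator $-\nabla^2+\mathbf c\cdot\nabla+r$, with constant $\mathbf c\in\mathbb R^2$ and constant $r\ge0$. Then $Z=K+hV+rh^2M$, where $V$ is the real skew-symmetric Toeplitz matrix of a fixed trigonometric polynomial. The perturbation has exactly the size $h$ excluded by Remark 1. However, its leading term cancels in (2.1), and this completes the answer to *Q3*.

**Proposition 2.** *For these constraints, any $M$-orthonormal eigenbases of (2.1), with the corresponding $\mu_j>0$, are admissible. Hence Theorem 2 and Proposition 1 hold for them, with the same measures $\nu_\mu$.*

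*Proof.* Define $\hat Z$ and $\hat V$ in the same way as $\hat K$. The vectors $y_j=M^{1/2}u_j$ are orthonormal eigenvectors of $|\hat Z|=(\hat Z^T\hat Z)^{1/2}$. Put

$$
\varepsilon_j=\|(\hat K-\mu_j)y_j\|\ge\|Ku_j-\mu_jMu_j\|.
$$

We have $\hat Z^T\hat Z=\hat K^2+h[\hat K,\hat V]+O(h^2)$ and $[\hat K,\hat V]\sim0$. Since $\hat K\ge0$, **GLT1** gives

$$
\sum_j\mu_j^2\varepsilon_j^2\le\sum_j\|(\hat K^2-\mu_j^2)y_j\|^2=o(h^2n^2).
$$

The Araki–Yamagami inequality $\||A|-|B|\|_F\le\sqrt2\,\|A-B\|_F$, valid for all square matrices [2], also gives $\sum_j\varepsilon_j^2=O(h^2n^2)$.

The ordered $\mu_j$ lie within $O(h)$ of the eigenvalues of $\hat K$. The limiting proportion $\sigma_\delta$ of indices with $\mu_j<\delta$ therefore tends to zero with $\delta$. Splitting the sum at $\delta$ and using the Cauchy–Schwarz inequality, we find

$$
\limsup_n\frac1{hn^2}\sum_j\varepsilon_j\le C\sqrt{\sigma_\delta}.
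$$

Letting $\delta\to0$ proves admissibility. ∎

## 4. Ergodicity of the billiard

We now prove Theorem 1. Throughout, (B1) and (B2) are assumed and functions are real. The gradient acts on $x$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega\times\mathbb T)$. Constants depend only on $v$ and the reflections. Put

$$
v^\perp=(-v_2,v_1),\qquad\zeta=v^\perp/|v|^2,\qquad X=v\cdot\nabla,\qquad Y=\zeta\cdot\nabla .
$$

An invariant function satisfies $XF=0$, and the task is to prove $YF=0$. We first bound $Yb$ in a weak norm by the product $\|Xb\|_2\|\nabla b\|_2$. We then approximate $F$ by functions for which this product is small.

### 4.1. An averaging inequality with reflections

The next lemma is a velocity averaging estimate in the sense of [10]. The essential feature is that it holds up to the boundary with no term in $\|b\|_2$.

Call $b\in L^\infty(\Omega\times\mathbb T)$ *regular* if it is $C^2$ in $x$, with bounded derivatives, and vanishes for $x$ near the corners. Its boundary defect is

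$$
\mathcal E(b)=\|\nabla b\|_\infty\,\max_{i=1,2}\|b-b\circ\iota_i\|_{L^\infty(\Sigma_i\times\mathbb T)} .
$$

**Lemma 2.** *Every regular $b$ satisfies*

$$
\int_\Omega\|Yb(x,\cdot)\|_{H^{-1}(\mathbb T)}^2\,dx\le C\big(\|Xb\|_2\|\nabla b\|_2+\mathcal E(b)\big).
$$

*Proof.* For $\Lambda\ge1$ to be chosen, let

$$
G(s)=\sum_{l\in\mathbb Z}\gamma_le^{\mathrm ils},\qquad\gamma_l=\frac1{\Lambda^2+l^2}.
$$

On $[-\pi,\pi]$ this is a multiple of $\cosh\Lambda(\pi-|s|)$, so it is even and Lipschitz. Let $\mathcal H$ be principal value convolution with $G(s)\cot(s/2)$. It is a multiple of the Hilbert transform plus an operator with bounded kernel, hence bounded on $L^2(\mathbb T)$. Its kernel is odd, so $\mathcal H$ is skew-adjoint and exchanges $\iota_i$-even and $\iota_i$-odd functions for both $i$. Brackets denote the inner product of $L^2(\mathbb T)$.

*Step 1: a definite form.* By skew-adjointness,

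$$
\mathcal B(g):=\langle\mathcal H(v_2g),v_1g\rangle=\iint G(w-w')\,k(w,w')\,g(w)g(w')\,dw\,dw',
$$

where

$$
k(w,w')=\tfrac12\cot\Big(\frac{w-w'}2\Big)\,v(w)\wedge v(w').
$$

The kernel $k$ is smooth and symmetric. On the diagonal it equals $-v\wedge v'$, which has constant sign by (B1). Set $\varkappa=|v\wedge v'|^{1/2}$. A smooth symmetric function that vanishes on the diagonal vanishes there to second order. Hence

$$
k(w,w')=\pm\varkappa(w)\varkappa(w')\big[1+(1-\cos(w-w'))E(w,w')\big],
$$

with $E$ smooth and independent of $\Lambda$.

Put $z=\varkappa g$ and $S=\sum_l\gamma_l|\hat z_l|^2$. The first term in the bracket contributes $4\pi^2S$ to $\pm\mathcal B(g)$. For the second, the Fourier coefficients of $(1-\cos s)G(s)$ are $\gamma_l-\frac12(\gamma_{l-1}+\gamma_{l+1})$. Uniformly in $\Lambda\ge1$,

$$
\big|\gamma_l-\tfrac12(\gamma_{l-1}+\gamma_{l+1})\big|\le C\Lambda^{-2}\gamma_l,\qquad\gamma_l\le2(1+p^2)\gamma_{l+p}.
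$$

Expand $E$ in its double Fourier series and apply the Cauchy–Schwarz inequality to each term. The second contribution is at most

$$
C\Lambda^{-2}S\sum_{p,q}|\hat E_{pq}|(1+|p|)(1+|q|)\le C'\Lambda^{-2}S
$$

in modulus. We fix $\Lambda$ so large that $\pm\mathcal B(g)\ge S$. Multiplication by $\varkappa$ is an isomorphism of $H^{-1}(\mathbb T)$, so

$$
\pm\mathcal B(g)\ge c\,\|g\|_{H^{-1}(\mathbb T)}^2, \tag{4.1}
$$

with $c>0$ and a sign independent of $g$.

*Step 2: integration by parts.* Skew-adjointness also gives

$$
2\langle\mathcal H\partial_1b,\partial_2b\rangle=\partial_1\langle\mathcal Hb,\partial_2b\rangle-\partial_2\langle\mathcal Hb,\partial_1b\rangle .
$$

The integral over $\Omega$ therefore equals $\oint_{\partial\Omega}\langle\mathcal Hb,\partial_sb\rangle\,ds$, where $\partial_s$ is the tangential derivative.

On a side contained in $\Sigma_i$, split $b=b_e+b_o$ into its even and odd parts under $\iota_i$. Only the mixed terms survive. Since $b$ vanishes near the corners, an integration by parts shows that the side contributes $2\int\langle\mathcal Hb_o,\partial_sb_e\rangle\,ds$. Thus

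$$
\Big|\int_\Omega\langle\mathcal H\partial_1b,\partial_2b\rangle\,dx\Big|\le C\mathcal E(b).
$$

Finally, $\nabla b=(Yb)\,v^\perp+(Xb)\,v/|v|^2$. The same integral therefore equals

$$
-\int_\Omega\mathcal B(Yb)\,dx+O(\|Xb\|_2\|\nabla b\|_2),
$$

and (4.1) completes the proof. ∎

### 4.2. Smoothing an invariant function

The map from one collision to the next preserves the finite measure given by $|v_i|\,ds\,dw$ on the incoming states in $\Sigma_i\times\mathbb T$, because $\iota_i$ preserves $|v_i|\,dw$. The orbits that hit a corner or become parallel to a side form a null set. By Poincaré recurrence, the flight times along almost every orbit have infinite sum.

The billiard flow $\Phi_t$ is thus defined almost everywhere for all $t$, and it preserves $dx\,dw$. An invariant function is constant along almost every orbit.

**Lemma 3.** *Let $F$ be invariant, with $|F|\le1$. There is a function $\sigma(\delta)$, depending on $F$ and tending to zero with $\delta$, with the following property. For all small $\delta>0$ and all $T\ge1$, there is a regular $b$ such that*

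$$
\|b-F\|_2+\delta\|\nabla b\|_2\le C\sqrt{\delta T}+\sigma(\delta), \tag{4.2}
$$

$$
\|Xb\|_\infty\le C/T,\qquad\|Xb\|_1\le C\delta, \tag{4.3}
$$

$$
\|\nabla b\|_\infty\le C/\delta,\qquad\|b-b\circ\iota_i\|_{L^\infty(\Sigma_i\times\mathbb T)}\le C\delta/T. \tag{4.4}
$$

*Proof.* Since $v\wedge\zeta=1$ and $\det R_i=-1$, there are bounded functions $\beta_i$ with

$$
R_i(w)\zeta(\iota_iw)=-\zeta(w)+\beta_i(w)v(w). \tag{4.5}
$$

Choose $L\ge1$ such that $\|R_i(w)\|\le L$, and such that $|s\zeta(w)+rv(w)|\le L$ whenever $|s|\le1$ and $|r|\le1+\max_i\sup|\beta_i|$. Let $d(x)$ be the distance from $x$ to the set of corners.

*Step 1: cutting off along orbits.* Let $t_0(x,w)$ be the infimum of $|t|$ over the times at which the position of $\Phi_t(x,w)$ satisfies $d<10L^2\delta$. Set

$$
U=\min(1,t_0/T)\,F,\qquad W=\{t_0<T\}.
$$

Along almost every orbit, $U$ is Lipschitz in time, with derivative at most $T^{-1}\mathbf 1_W$ in modulus. Moreover, $U=F$ outside $W$, and $U=0$ where $d<10L^2\delta$.

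The speed is bounded. Every point of $W$ is therefore within $C\delta$ of a corner at one of the times $l\delta$, with $l$ an integer and $|l|\le T/\delta+1$. Each of these events has measure $O(\delta^2)$, so

$$
|W|\le C\delta T. \tag{4.6}
$$

*Step 2: extending across the sides.* Let $\Omega_\delta$ be the $L\delta$-neighbourhood of $\Omega$. On $\Omega_\delta\setminus\Omega$, put $U=0$ where $d\le5L^2\delta$. Every other point of $\Omega_\delta\setminus\Omega$ has the form $x+y$ with $x\in\Sigma_i$ and $|y|\le L\delta$. There we define

$$
U(x+y,w)=U(x+R_i(w)y,\ \iota_iw). \tag{4.7}
$$

This does not depend on the choice of $x$, because $R_i$ fixes the tangential vectors. Outside $\Omega_\delta$ put $U=0$.

The extension vanishes where $d<8L^2\delta$. Since $R_i^2=I$ and $R_i\circ\iota_i=R_i$, identity (4.7) holds on both sides of $\Sigma_i$, provided $d(x)\ge7L^2\delta$ and $|y|\le L\delta$.

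The map in (4.7) preserves measure, and it sends the straight continuation of an orbit to the reflected orbit with the same time parameter. Hence, for almost every $w$, the function $r\mapsto U(x+rv(w),w)$ is $1/T$-Lipschitz on almost every chord of $\Omega_\delta$. By (4.6),

$$
\|XU\|_{L^1(\Omega_\delta\times\mathbb T)}\le C\delta,\qquad\|U-F\mathbf 1_\Omega\|_{L^2(\mathbb R^2\times\mathbb T)}^2\le C\delta T. \tag{4.8}
$$

*Step 3: mollifying.* Fix an even $\rho\in C_c^\infty(-1,1)$ with $\rho\ge0$ and $\int\rho=1$. For $x\in\Omega$ define

$$
b(x,w)=\iint U\big(x+\delta s\,\zeta(w)+\delta r\,v(w),\ w\big)\,\rho(s)\rho(r)\,ds\,dr .
$$

For each $w$ this is a convolution with a smooth kernel at scale $\delta$, with bounds uniform in $w$. Thus $b$ is regular and $\|\nabla b\|_\infty\le C/\delta$. Convolution commutes with $X$, which gives (4.3).

For (4.2), write $U=(U-F\mathbf 1_\Omega)+F\mathbf 1_\Omega$. By (4.8), the first part contributes at most $C\sqrt{\delta T}$. The kernel has integral one and its gradient has integral zero, so the second part contributes at most

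$$
\sigma(\delta)=C\sup_{|y|\le L\delta}\|(F\mathbf 1_\Omega)(\cdot+y,\cdot)-F\mathbf 1_\Omega\|_{L^2(\mathbb R^2\times\mathbb T)}.
$$

This tends to zero by continuity of translations.

It remains to compare the boundary values. Let $x\in\Sigma_i$. If $d(x)<7L^2\delta$, then $b(x,\cdot)=0$. Otherwise, (4.5) and (4.7) give

$$
b(x,\iota_iw)=\iint U\big(x-\delta s\,\zeta(w)+\delta(r+\beta_i(w)s)\,v(w),\ w\big)\,\rho(s)\rho(r)\,ds\,dr .
$$

Deleting the term $\beta_i(w)s$ changes the integrand by at most $C\delta/T$. Since $\rho$ is even, the resulting integral is $b(x,w)$. This proves (4.4). ∎

At a single scale, Lemma 3 gives only a bounded product $\|Xb\|_2\|\nabla b\|_2$. The gain comes from averaging over many scales, whose derivatives along the flow are almost orthogonal.

*Proof of Theorem 1.* Taking real and imaginary parts, we may assume that $F$ is real and $|F|\le1$. Fix an integer $J\ge1$. For small $\varepsilon>0$ and $l=1,\dots,J$, let $b_l$ be given by Lemma 3 with

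$$
\delta_l=2^{-l}\varepsilon,\qquad T_l=2^{-l}/\varepsilon,
$$

and put $b=J^{-1}\sum_lb_l$. Since $\sqrt{\delta_lT_l}=2^{-l}$, estimate (4.2) gives

$$
\limsup_{\varepsilon\to0}\|b-F\|_2\le C/J,\qquad\limsup_{\varepsilon\to0}\varepsilon\|\nabla b\|_2\le C,
$$

with $C$ independent of $J$. For $l\le l'$, estimate (4.3) gives

$$
\int|Xb_l\,Xb_{l'}|\le\|Xb_l\|_\infty\|Xb_{l'}\|_1\le C\varepsilon^2\,2^{l-l'} .
$$

Summing, we obtain $\|Xb\|_2^2\le C\varepsilon^2/J$. Finally, $\delta_l/T_l=\varepsilon^2$, so (4.4) gives $\mathcal E(b)\le C2^J\varepsilon$. Lemma 2 now yields

$$
\limsup_{\varepsilon\to0}\int_\Omega\|Yb(x,\cdot)\|_{H^{-1}(\mathbb T)}^2\,dx\le CJ^{-1/2}.
$$

Let $J\to\infty$, choosing $\varepsilon$ small enough for each $J$. Then $b\to F$ in $L^2$, while $Yb\to0$ as a distribution on $(0,1)^2\times\mathbb T$. Hence $YF=0$. Together with $XF=0$, this shows that $F$ depends only on $w$.

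The boundary conditions then give $F\circ\iota_1=F\circ\iota_2=F$. So $F$ is invariant under the rotation by $w_1-w_2$, and by (B3) it is constant. ∎

## 5. Conclusions and future developments

Below the saddle value $12$, the symbol of the linear finite element pencil on the square determines the distribution in position and frequency of all but a vanishing proportion of the eigenvectors. These eigenvectors carry no individual frequency and have no approximation of bounded separation rank. A deflation method for the systems of [6] that needs a positive proportion of them individually cannot, therefore, build each from a bounded number of sine or Fourier modes. The result says nothing against such approximations for the lowest $o(n^2)$ eigenvectors.

Two questions remain open. The first concerns the range $\mu>12$. For $12<\mu<24$ the level curve has inflection points, so the form in (4.1) is no longer definite, and above $24$ the level set has two components. The second is the rate of convergence, on which our compactness argument gives no information. A quantitative version, uniform as $\mu\to0$, would locate the transition from the sine-like eigenvectors of classical finite element theory to the equidistributed ones found here.
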